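# Sharp Concentration for ℓ⁴-based Dictionary Learning: Noise, Outliers, and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness theory of ℓ⁴-based dictionary learning rests on uniform concentration of the objective over the orthogonal group. We determine the expected uniform deviation, up to absolute constants, for every centered i.i.d. entry distribution with a finite fourth moment. The constants do not depend on the distribution, and no logarithm is lost. As a consequence, the sufficient sample sizes of Zhai et al. (2020b) for noise, outliers, and sparse corruptions are replaced by necessary and sufficient ones. For noise and outliers, the same rates determine when the global maximizer stops recovering the dictionary. For sparse corruptions of an incoherent dictionary, we locate the exact threshold for recovery.

## 1 Introduction

Sparse dictionary learning looks for a basis in which given signals have few nonzero coefficients. In the orthogonal setting one observes $Y=D_oX_o\in\mathbb R^{n\times p}$, where $D_o\in\mathsf O(n)$ and $X_o$ is sparse. Zhai et al. (2020a) estimate $D_o$ by solving

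$$\max_W\ \|W^*Y\|_4^4\quad\text{subject to }W\in\mathsf O(n),\tag{1}$$

where $\|\cdot\|_4^4$ sums the fourth powers of all entries. The expected objective is explicit. The statistical analysis of (1) therefore comes down to the uniform deviation

$$\Delta(Y)=\frac1{np}\sup_{W\in\mathsf O(n)}\Big|\,\|W^*Y\|_4^4-\mathbb E\|W^*Y\|_4^4\Big|.\tag{2}$$

**Related Works.** The main theorems of Zhai et al. (2020b) concern Bernoulli–Gaussian coefficients observed with noise, outliers, or sparse corruptions. They state that $\mathbb P(\Delta\ge\delta)<1/p$ once $p$ exceeds a model-dependent multiple of $n^2\ln n/\delta^2$. Shen et al. (2020) treat other exponents, and Jin (2026) classifies the local maxima of the clean population objective.

Stronger estimates for (2) follow from work on empirical moments over the sphere (Guédon & Rudelson, 2007; Vershynin, 2011). In particular, summing the bound of Al-Ghattas et al. (2025) over the columns of $W$ gives $\mathbb E\Delta\lesssim\psi^4(n^2/p+\sqrt{n/p})$, where $\psi$ is the sub-Gaussian norm of a sample. For fixed model parameters, the sufficiency of $n^2/\delta+n/\delta^2$ samples is thus already known. However, $\psi$ stays of order one however sparse the coefficients are, and it is infinite for heavy tails.

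Auddy & Yuan (2023) show, under $8+\epsilon$ moments, that maximizing sample kurtosis on the sphere fails when $p\ll n^2$. Oliveira et al. (2026) handle heavy tails by replacing the empirical moment with a robust estimator. A two-sided estimate valid for every centered i.i.d. law is known for the matrix operator norm (Seginer, 2000), and Lucca & Pesenti (2026) give a tensor version under a moment condition. Those results concern arrays with independent entries, which a sample moment tensor does not have.

**Our Contributions.** First, we give a two-sided formula for $\mathbb E\Delta$ that holds for every centered i.i.d. law for which (2) is defined. Second, we deduce the exact order of $\Delta$ in the three measurement models, jointly in all parameters. Third, we show when the maximizer of (1) recovers $D_o$ and when it does not.

Throughout, $c,C,n_0$ and the constants in $\lesssim,\asymp$ are absolute. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\circ$ for entrywise operations.

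## 2 Concentration for Arbitrary Entry Distributions

**Theorem 2.1 (Two-sided Estimate)** *Let $p\ge n\ge n_0$, and let $Z\in\mathbb R^{n\times p}$ have i.i.d. centered entries with variance $m_2$ and finite fourth moment. Then*

$$\mathbb E\Delta(Z)\ \asymp\ \frac{m_2^2n^2}{p}+\frac1p\,\mathbb E\Big(\sum_{j=1}^pz_{1j}^8+nm_2\sum_{j=1}^pz_{1j}^6\Big)^{1/2}.\tag{3}$$

**Proof** The upper bound is a case of Theorem 2.2. For the lower bound see Appendix A.2. ∎

The first term comes from aligning $W$ with $n$ individual samples. The eighth powers measure the fluctuation along a coordinate axis. The sixth powers measure the gain from tilting that axis.

For corruptions we need an upper bound that allows different rows to have different laws. Put

$$F_Z(W)=\|W^*Z\|_4^4-\mathbb E\|W^*Z\|_4^4,\qquad S(Z)=\sup_{W\in\mathsf O(n)}|F_Z(W)|.$$

Let $\bar S(Z)\ge S(Z)$ be the same supremum over all $W$ with $n$ rows and any number of orthonormal columns.

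**Theorem 2.2 (Upper Bound for Unequal Rows)** *Let $p\ge n\ge2$. Suppose $Z\in\mathbb R^{n\times p}$ has independent centered entries with finite fourth moments, identically distributed within each row. Put*

$$m_r=\max_a\mathbb E|z_{a1}|^r,\qquad\rho=\max_a\mathbb E\Big(\sum_jz_{aj}^8+nm_2\sum_jz_{aj}^6\Big)^{1/2}.$$

*Then $\mathbb E\bar S(Z)\lesssim n(m_2^2n^2+\rho)$. In particular,*

$$\frac{\mathbb E\bar S(Z)}{np}\lesssim\frac{m_2^2n^2}{p}+\sqrt{\frac{m_2m_6n}{p}}+\sqrt{\frac{m_8}{p}}.\tag{4}$$

**Proof** See Appendix A.1. Inequality (4) then follows from Jensen's inequality. ∎

The coefficient of $\sqrt{n/p}$ in (4) is $\sqrt{m_2m_6}$. A bound based on the largest variance of a fourth power would give $\sqrt{m_8}$. For entries of density $\theta$, these are of order $\theta$ and $\sqrt\theta$ respectively.

**Corollary 2.3 (Uniform Law of Large Numbers)** *Fix a nonzero centered law with finite fourth moment, and let $p\to\infty$ with $p\ge n\ge n_0$. Then $\mathbb E\Delta(Z)\to0$ if and only if $p/n^2\to\infty$.*

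**Proof** Necessity is immediate from (3). For every $K>0$,

$$\mathbb E\Big(\sum_jz_{1j}^8\Big)^{1/2}\le K^4\sqrt p+p\,\mathbb Ez_{11}^4\mathbf 1\{|z_{11}|>K\},$$

so this term is $o(p)$. Also $\mathbb E(n\sum_jz_{1j}^6)^{1/2}\le\sqrt n\,(pm_4)^{3/4}$, which is $o(p)$ when $p/n^2\to\infty$. ∎

## 3 Sharp Stability and Robustness of ℓ⁴-Norm Maximization

### 3.1 Models for Imperfect Measurements

We use the models of Zhai et al. (2020b). The entries of $X_o$ are i.i.d. products of independent $\mathrm{Ber}(\theta)$ and $\mathcal N(0,1)$ variables, with $0<\theta<1$. All perturbations are independent of $X_o$.

**Noise:** $Y_N=D_oX_o+G$, where $G$ has i.i.d. $\mathcal N(0,\eta^2)$ entries and $\eta\ge0$.

**Outliers:** $Y_O=[D_oX_o,G']$, where $G'\in\mathbb R^{n\times\tau p}$ is standard Gaussian. The normalization in (2) remains $np$.

**Sparse Corruptions:** $Y_C=D_oX_o+E$, where the i.i.d. entries of $E$ equal $\pm\sigma$ with probability $\beta/2$ each and vanish otherwise.

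We assume $n\ge n_0$, $p\ge2n$, and $\theta,\beta\ge(\ln p)/n$. Smaller densities are covered in expectation by Section 2.

### 3.2 Statistical Analysis

**Proposition 3.1 (Expectation of Objective; Zhai et al., 2020b)** *Let $\kappa=3\theta(1-\theta)$. Let $\lambda=0$ for $Y_N,Y_O$ and $\lambda=\sigma^4\beta(1-3\beta)$ for $Y_C$. For each of these measurements $Y_\diamond$, on $\mathsf O(n)$,*

$$\frac1p\mathbb E\|W^*Y_\diamond\|_4^4=\kappa\|W^*D_o\|_4^4+\lambda\|W\|_4^4+\text{const}.$$

**Proof** Fourth cumulants add over independent summands, and every sample has covariance proportional to $I$. ∎

We say that $\Delta$ is *at most of order* $\varepsilon$ if $\mathbb E\Delta\le C\varepsilon$ and $\mathbb P(\Delta\ge C\varepsilon)<1/p$. It is *exactly of order* $\varepsilon$ if, in addition, $\mathbb P(\Delta\ge c\varepsilon)\ge c$.

**Theorem 3.2 (Concentration with Noise)** *$\Delta(Y_N)$ is exactly of order*

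$$\varepsilon_N=\frac{(\theta+\eta^2)^2n^2}{p}+\sqrt{\frac{(\theta+\eta^2)(\theta+\eta^6)n}{p}}.$$

**Theorem 3.3 (Concentration with Outliers)** *$\Delta(Y_O)$ is at most of order*

$$\varepsilon_O=\frac{n^2}{p}+\sqrt{\frac{(\theta^2+\tau)n}{p}},$$

*and exactly of this order when $\tau p\ge n$.*

**Theorem 3.4 (Concentration with Sparse Corruptions)** *For every $D_o$, $\Delta(Y_C)$ is at most of order*

$$\varepsilon_C=\frac{(\theta+\sigma^2\beta)^2n^2}{p}+\sqrt{\frac{(\theta+\sigma^2\beta)(\theta+\sigma^6\beta)n}{p}},$$

*and it is exactly of this order when $D_o=I$.*

**Proof of Theorems 3.2–3.4** See Appendix A.3. ∎

We turn to the maximizers. Let $\mathrm{SP}(n)$ be the group of signed permutations, and define

$$\operatorname{err}(W,D)=\min_{P\in\mathrm{SP}(n)}\frac{\|W-DP\|_F^2}{n},\qquad\mu=\Big\|D_o\circ D_o-\frac{\mathbf 1\mathbf 1^*}{n}\Big\|+\frac1n.$$

The number $\mu$ measures coherence with the standard basis. It equals $1/n$ for a Hadamard dictionary.

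**Theorem 3.5 (Recovery)** *Every global maximizer $\hat W$ of (1) with input $Y_\diamond$ satisfies*

$$\operatorname{err}(\hat W,D_o)\le\frac{4\Delta(Y_\diamond)+2|\lambda|\mu}{\kappa-\max(\lambda,0)}\quad\text{if }\lambda<\kappa,$$

$$\operatorname{err}(\hat W,I)\le\frac{4\Delta(Y_\diamond)+2\kappa\mu}{\lambda-\kappa}\quad\text{if }\lambda>\kappa.$$

**Proof** See Appendix A.4. ∎

Fix $\theta,\sigma,\beta$, and let $\mu\to0$ and $p/n^2\to\infty$. The maximizer then converges to $D_o$ if $\sigma^4\beta(1-3\beta)<3\theta(1-\theta)$, and to the standard basis under the reverse strict inequality. This makes exact the qualitative condition of Zhai et al. (2020b). By Theorem 2.2 and the proof of Corollary 2.3, the same dichotomy holds for any fixed centered entry laws of $X_o$ and $E$ with fourth cumulants $\kappa>0$ and $\lambda$.

**Theorem 3.6 (Breakdown)** *Let $Y_\diamond$ be $Y_N$, or $Y_O$ with $\tau p\ge n$. If $\varepsilon_\diamond\ge C\kappa$, then with probability at least $c$, every global maximizer of (1) has $\operatorname{err}(\hat W,D_o)\ge c$.*

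**Proof** See Appendix A.5. ∎

Hence, for $\theta\le1/2$, the sample size at which (1) reaches a small constant error is of order

$$\frac{(\theta+\eta^2)^2n^2}{\theta}+\frac{(\theta+\eta^2)(\theta+\eta^6)n}{\theta^2}\quad\text{with noise},\qquad\frac{n^2}{\theta}+\frac{\tau n}{\theta^2}\quad\text{with outliers}.$$

In particular, once $p\ge Cn^2/\theta$, the largest tolerable outlier ratio is of order $\theta^2p/n$.

## 4 Comparison with Prior Bounds

| Model | Zhai et al. (2020b): sufficient | This paper: necessary and sufficient |
|---|---|---|
| Noise | $(1+\eta^2)^4n^2\ln n/\delta^2$ | $(\theta+\eta^2)^2n^2/\delta+(\theta+\eta^2)(\theta+\eta^6)n/\delta^2$ |
| Outliers, $\tau p\ge n$ | $\tau^2n^2\ln n/\delta^2$ | $n^2/\delta+(\theta^2+\tau)n/\delta^2$ |
| Corruptions, worst $D_o$ | $\sigma^8\beta n^2\ln n/\delta^2$ | $(\theta+\sigma^2\beta)^2n^2/\delta+(\theta+\sigma^2\beta)(\theta+\sigma^6\beta)n/\delta^2$ |

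Table 1: Sample sizes, up to constants, for $\mathbb P(\Delta\ge\delta)<1/p$. The last two earlier bounds vanish with $\tau$, $\sigma$ or $\beta$, and should be read with these parameters bounded away from zero.

Already for clean data, the gain over the bounds in Section 1 can be polynomial in $n$. Take $\theta=n^{-1/2}$ and $\delta=1/n$. Theorem 3.2 gives $p\asymp n^2$. Ignoring logarithms, the bounds of Guédon & Rudelson (2007), Al-Ghattas et al. (2025), Zhai et al. (2020a), and Shen et al. (2020) require $n^{5/2}$, $n^3$, $n^{7/2}$, and $n^4$ samples respectively. When $\eta\gtrsim1$ or $\tau\gtrsim1$, our upper bounds agree with those obtained from Al-Ghattas et al. (2025). There the new statements are the lower bounds over $\mathsf O(n)$ and Theorem 3.6.

## 5 Conclusion and Discussions

The uniform deviation of the ℓ⁴ objective is determined by the variance and by one explicit statistic of a single row. This gives sharp sample sizes in all three measurement models. Our results concern the objective and its global maximizers, and do not address the convergence of an algorithm. We also leave open whether the lower bound in Theorem 3.4 holds for every dictionary.

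## A Proofs of Sections 2 and 3

### A.1 Proof of Theorem 2.2

Steps 1–3 use orthogonality of the columns of $W$ to remove the terms most sensitive to large entries. The remainder is bounded on the sphere. There we use three known devices: splitting small and large values (see Vershynin, 2011), Gaussian smoothing in the variational principle (due to Catoni; see Zhivotovskiy, 2024), and the graph of large inner products (Tikhomirov, 2018).

**Moment bounds.** Scale so that $m_2=1$. Let $\mathbf z=(z_a)$ be a generic column. A subscript $j$ on a function of $\mathbf z$ means evaluation at the column $\mathbf z_j$. Set

$$R=n^2+4\rho,\quad L=R/n,\quad M=\frac{R^2}{np},\quad K=(4R)^{1/4},\quad\bar z_a=z_a\mathbf 1\{|z_a|\le K\}.$$

Jensen's inequality for a row of variance one gives $\rho\ge\sqrt{np}$. Thus

$$M\ge1,\qquad p\le R^2,\qquad L\ge n,\qquad K^2\ge2n,\qquad n\sqrt M\le R.$$

The variable $\xi=|z_a|^3(z_a^2+n)^{1/2}$ is at most $5R$ when $|z_a|\le K$, and exceeds $R$ otherwise. Lemma B.1 with $r=5R$ and $r=R$ gives the first three of the bounds

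$$\mathbb E\bar z_a^6\lesssim M,\quad\mathbb E\bar z_a^8\lesssim nM,\quad p\,\mathbb Ez_a^4\mathbf 1\{|z_a|>K\}\le R,\quad\mathbb Ez_a^4\lesssim\sqrt M.\tag{5}$$

The last follows from $\mathbb Ez_a^4\le(\mathbb E\bar z_a^6)^{1/2}+R/p$.

Define

$$\chi=\mathbf 1\{\|\mathbf z\|^2\le2n\},\qquad u=\chi\big(\mathbf z\mathbf z^*-\operatorname{diag}(\mathbf z^{\circ2})\big).$$

Then $\|u\|_F\le2n$, and $\chi=1$ implies $\mathbf z=\bar{\mathbf z}$. For every matrix $V$ and unit vector $w$,

$$\mathbb E\langle u,V\rangle^4\lesssim M\|V\|_F^4,\qquad\mathbb E\|uw\|^6\lesssim n^3M.\tag{6}$$

For the first bound we may take $V$ with zero diagonal. Note that $\mathbb E\langle v,\mathbf z\rangle^4\lesssim\sqrt M\|v\|^4$ for every $v$. Let $\mathbf z'$ be an independent copy of $\mathbf z$. Decoupling (Vershynin, 2018, Theorem 6.1.1) and Minkowski's inequality give

$$\mathbb E(\mathbf z^*V\mathbf z)^4\le4^4\,\mathbb E(\mathbf z^*V\mathbf z')^4\lesssim\sqrt M\,\mathbb E\|V\mathbf z'\|^4\lesssim M\|V\|_F^4.$$

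For the second bound, $\|uw\|\le\sqrt{2n}\big(|\langle w,\bar{\mathbf z}\rangle|+(\sum_aw_a^2\bar z_a^2)^{1/2}\big)$. Since $|\mathbb E\bar z_a|\le1/K$, we have $|\mathbb E\langle w,\bar{\mathbf z}\rangle|\le1$. Rosenthal's and Jensen's inequalities now bound the sixth moments of the two terms by $CM$.

Let $\epsilon_j$ be independent signs. By symmetrization, it suffices to show

$$\mathbb E\sup_W\Big|\sum_j\epsilon_j\sum_i\langle w_i,\mathbf z_j\rangle^4\Big|\lesssim nR.$$

The tensor $\mathcal T(W)=\sum_iw_i^{\otimes4}$ has Frobenius norm at most $\sqrt n$.

**Step 1: Columns with $\chi=0$.** Since $\|W^*\mathbf z\|_4^4\le\|\mathbf z\|^4$, the columns with $\mathbf z_j\ne\bar{\mathbf z}_j$ contribute at most

$$2p\sum_a\Big(\mathbb Ez_a^4\mathbf 1\{|z_a|>K\}+\mathbb P(|z_a|>K)\,\mathbb E\|\mathbf z\|^4\Big)\lesssim n(R+n^2+n\sqrt M)\lesssim nR.$$

Every other column with $\chi=0$ satisfies $\|\mathbf z\|^2\le2(\|\bar{\mathbf z}\|^2-\mathbb E\|\bar{\mathbf z}\|^2)$. Summing over these columns, Rosenthal's inequality and (5) give

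$$\mathbb E\Big\|\sum\epsilon_j\mathbf z_j^{\otimes4}\Big\|_F^2\lesssim p\Big(\sum_a\mathbb E\bar z_a^8+\big(\sum_a\mathbb E\bar z_a^4\big)^2\Big)\lesssim pn^2M=nR^2.$$

Pairing with $\mathcal T(W)$ bounds their contribution by $CnR$.

For the remaining columns put

$$q(w)=w^*uw,\qquad h_a=z_a^2\mathbf 1\{\sqrt n<z_a^2\le2n\},\qquad d(w)=\sum_aw_a^2z_a^2\mathbf 1\{z_a^2\le\sqrt n\}.$$

With $f=q^2+2dq$, we have the identity

$$\chi\langle w,\mathbf z\rangle^4=\chi\Big(\sum_aw_a^2z_a^2\Big)^2+2\sum_aw_a^2h_a\,q(w)+f(w).\tag{7}$$

**Step 2: The first term of (7).** Its contribution is $\sum_{a,b}A_{ab}\mathcal T(W)_{aabb}$, where $A_{ab}=\sum_j\epsilon_j\chi_jz_{aj}^2z_{bj}^2$. By (5), $\mathbb E\|A\|_F^2\lesssim pn^2M=nR^2$. The expected supremum is again at most $CnR$.

**Step 3: The second term of (7).** Let $N_a=\sum_j\epsilon_jh_{aj}u_j$. Since $\sum_iw_{ai}^2\le1$, the contribution satisfies

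$$2\Big|\sum_{a,i}w_{ai}^2\,w_i^*N_aw_i\Big|\le2\sum_a\|N_a\|.$$

We have $u^2\preceq4n(\mathbf z\mathbf z^*+\operatorname{diag}(\mathbf z^{\circ2}))$. By independence and centering, $\mathbb Eh_a^2(\mathbf z\mathbf z^*+\operatorname{diag}(\mathbf z^{\circ2}))$ is diagonal. Its $a$-th diagonal entry is at most $CM$, and the others are at most $2\mathbb Eh_a^2\lesssim M/\sqrt n$. Hence $\|\mathbb Eh_a^2u^2\|_F\lesssim nM$. Also $\mathbb Eh_a^4\|u\|_F^4\lesssim n^5M$. Lemma B.3(a) yields

$$\mathbb E\|N_a\|^4\lesssim pn^5M+p^2n^2M^2=n^4R^2+R^4\lesssim R^4.\tag{8}$$

This term therefore contributes at most $CnR$.

**Step 4: Small values of $f$.** It remains to prove

$$\mathbb E\sup_{\|w\|=1}\Big|\sum_j\epsilon_jf_j(w)\Big|\lesssim R.\tag{9}$$

Fix a unit vector $w$. For each $a$, write $q=\chi(2w_az_as+q')$, where $s=\sum_{b\ne a}w_bz_b$ and $q'$ collects the terms not involving $z_a$. Both are independent of $z_a$, with $\mathbb Es^2\le1$ and $\mathbb Eq'^2\le2$. Hence $\mathbb Ed^2q^2\le\sum_aw_a^2\,\mathbb E\bar z_a^4q^2\lesssim M$. Together with (6), this gives $\mathbb Ef^2\lesssim M$.

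Since $d\le\sqrt L$, we also have $|f|\le3\max(L,q^2)$. By Lemma B.4 we may restrict (9) to a net of $C^n$ points. Bernstein's inequality and a union bound give

$$\mathbb E\max_{w\in\text{net}}\Big|\sum_j\epsilon_jf_j\mathbf 1\{q_j^2\le L\}\Big|\lesssim\sqrt{npM}+nL=2R.$$

Thus (9) follows once we prove

$$\mathbb E\sup_{\|w\|=1}\sum_jq_j(w)^2\,\mathbf 1\{q_j(w)^2>L\}\lesssim R.\tag{10}$$

**Step 5: Intermediate values.** Let $\nu(t)=\sup_{\|w\|=1}\#\{j:|q_j(w)|>t\}$. For $\gamma>0$, let $\pi_w=\mathcal N(w,I/\gamma)^{\otimes2}$, so that $\mathrm{KL}(\pi_w\|\pi_0)=\gamma$ for unit $w$. Define

$$k(x,y)=\#\{j:|x^*u_jy|>t\},\qquad P(x,y)=\mathbb P(|x^*uy|>t).$$

For a fixed matrix $u$ and $(x,y)\sim\pi_w$, we have $|x^*uy|\ge|w^*uw|$ with probability at least $1/4$. This follows from symmetry of the Gaussian, applied first to $x$ and then to $y$. The Donsker–Varadhan inequality therefore gives, for all unit $w$ simultaneously,

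$$\tfrac14\#\{j:|q_j(w)|>t\}\le\int k\,d\pi_w\le2p\int P\,d\pi_w+\gamma+\ln\int e^{k-2pP}d\pi_0.$$

The last term has nonpositive mean, because $k$ is binomial and so $\mathbb Ee^{k-2pP}\le1$.

With independent standard Gaussian vectors $g,g'$, we can write

$$x^*uy=q(w)+\gamma^{-1/2}\langle g+g',uw\rangle+\gamma^{-1}g^*ug'.$$

Apply Markov's inequality to the three terms with powers $4$, $6$ and $120$. Using (6) and $\mathbb E_{g,g'}|g^*ug'|^{120}\lesssim\|u\|_F^{120}$, we obtain

$$\mathbb E\nu(t)\lesssim\gamma+\frac{pM}{t^4}+\frac{pMn^3}{\gamma^3t^6}+p\Big(\frac{n}{\gamma t}\Big)^{120}.$$

Let $t\le t_*:=R^{9/20}$ and choose $\gamma=R^{39/40}/t^2$. Recall that $pM=RL$, $n^2\le R$ and $p\le R^2$. After multiplication by $t^2$, the third term is at most $t^2R^{3/40}\le R^{39/40}$. The fourth is at most $R^3(R^{-1/40})^{120}=1$. Therefore

$$t^2\,\mathbb E\nu(t)\lesssim R^{39/40}+RL/t^2\qquad(t\le t_*).\tag{11}$$

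Sum (11) over the levels $t^2=2^\ell L\le t_*^2$, $\ell\ge0$. The terms of (10) with $|q_j|\le t_*$ contribute at most $C(R^{39/40}\ln R+R)\lesssim R$.

**Step 6: The largest values.** Since $q_j^2\le4n^2$, the sum in (10) is empty unless $R\le4n^3$. In that case $R\le n^{10}$, so $L\le t_*^2$, and (11) gives $t_*^2\,\mathbb E\nu(t_*)\lesssim R$.

Join $j\ne l$ by an edge if $|\langle u_j,u_l\rangle|>t_*^2$, and let $\mathfrak d$ be the maximum degree. Given $u_j$, the degree of $j$ is binomial. By (6), its mean is at most

$$CpMn^4/t_*^8=Cn^3R^{-8/5}\le CR^{-1/10}.$$

The binomial generating function gives $\mathbb ER^{\mathfrak d/10}\le pe^C$. Since $p\le R^2$, Jensen's inequality yields $\mathbb E\mathfrak d\lesssim1$.

Let $J=\{j:|q_j(w)|>t_*\}$. The sum $\sum_{j\in J}\langle u_j,ww^*\rangle^2$ is at most the largest eigenvalue of the Gram matrix of $(u_j)_{j\in J}$. Bounding this eigenvalue by absolute row sums gives

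$$\sum_{j\in J}q_j(w)^2\le4n^2(1+\mathfrak d)+t_*^2\nu(t_*).$$

The right side does not depend on $w$ and has mean at most $CR$. This proves (10), and hence the theorem. ∎

### A.2 Proof of the Lower Bound in Theorem 2.1

Scale so that $m_2=1$, and let $z$ be a generic entry. Put $s=\mathbb ES(Z)/n$ and $\rho_r=\mathbb E(\sum_jz_{1j}^r)^{1/2}$ for $r=6,8$. We must show

$$s\gtrsim n^2+\rho_8+\sqrt n\,\rho_6.$$

For Gaussian data on the sphere, Al-Ghattas et al. (2025) obtain a lower bound from one sample and one gradient. On $\mathsf O(n)$ the deviations of different columns can cancel, and Step 1 deals with this.

Let $m=\lfloor n/24\rfloor$ and $b=\lceil n/2\rceil$. Choose distinct row indices $a_i,a_i',a_i'',k_i$ for $i\le m$, and a set $B$ of $b$ further rows.

**Step 1: Removing cancellation.** Let $H(x)$ be the quartic form $\sum_j(\langle x,\mathbf z_j\rangle^4-6\|x\|^2\langle x,\mathbf z_j\rangle^2)$ minus its mean. We claim that

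$$\mathbb E\sup\sum_{i\le m}|H(x_i)|\le4\,\mathbb ES(Z),\tag{12}$$

where the supremum is over orthonormal $x_1,\dots,x_m$ vanishing on all the coordinates $k_l$.

Complete the vectors $x_i,e_{k_i}$ to an orthonormal basis. Replacing the $i$-th pair by $(x_i\pm e_{k_i})/\sqrt2$ changes $F_Z$ by $-A_i/2$, where $A_i$ is the centered version of

$$\sum_j\big(\langle x_i,\mathbf z_j\rangle^4-6\langle x_i,\mathbf z_j\rangle^2z_{k_ij}^2+z_{k_ij}^4\big).$$

Any subset of the pairs may be replaced, so $\sum_i|A_i|\le4S(Z)$. Averaging $A_i$ over the rows $k_1,\dots,k_m$ gives $H(x_i)$. Jensen's inequality proves (12).

**Step 2: Coordinate axes.** Take $x_i=e_{a_i}$. The function $t^4-6t^2$ is at least $t^4/2-18$, and its absolute value is at most $9$ on $[-2,2]$. Since $\mathbb P(|z|\le2)\ge3/4$, Lemma B.2 gives

$$\rho_8\lesssim s+\sqrt p.\tag{13}$$

**Step 3: The case $m_4>n/6$.** Apply Lemma B.1 to $\xi=z^4$ with $r=4\rho_8$. Together with Hölder's inequality, it gives $m_4\le r/p+(r^2/p)^{1/3}$. Hence $\rho_8\gtrsim\sqrt{n^3p}\ge n^2$. Hölder's inequality also gives

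$$\sqrt n\,\rho_6\le\rho_8^{2/3}(n^3p)^{1/6}\lesssim\rho_8.$$

For $n\ge n_0$, (13) yields $s\gtrsim\rho_8$, which settles this case. From now on $m_4\le n/6$.

**Step 4: Individual samples.** By Jensen's inequality, discarding all but the first $n$ columns does not increase $\mathbb E\sup_WF_Z(W)$. Apply Gram–Schmidt to these columns, choosing any admissible unit vector when a residual vanishes. The resulting basis has $\mathbb E\langle w_j,\mathbf z_j\rangle^2=n-j+1$. For a fixed unit vector $w$, $\mathbb E\langle w,\mathbf z\rangle^4\le\max(m_4,3)\le n/6$. Thus

$$\mathbb E\sup_WF_Z(W)\ge\sum_{j\le n}(n-j+1)^2-\frac{n^3}6\ge\frac{n^3}6.\tag{14}$$

**Step 5: Tilted axes.** Let $v_1,\dots,v_m$ be orthonormal and supported on $B$. The spaces $\operatorname{span}(e_{a_i},e_{a_i'},e_{a_i''},v_i)$ are mutually orthogonal. The symmetric four-linear form of $H$ satisfies

$$H(e_{a_i},e_{a_i},e_{a_i},v_i)=\sum_j(z_{a_ij}^3-3z_{a_ij})\langle v_i,\mathbf z_j\rangle,$$

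$$H(e_{a_i},e_{a_i'},e_{a_i''},v_i)=\sum_jz_{a_ij}z_{a_i'j}z_{a_i''j}\langle v_i,\mathbf z_j\rangle.$$

Let $(\xi_{ij})$ be either of these two families of coefficients. Put $g_i=\sum_j\xi_{ij}\mathbf z_j^B$, where $\mathbf z_j^B$ is the restriction to $B$. Lemma B.4, applied in each space, and (12) give

$$\mathbb E\sup_{(v_i)}\sum_i|\langle v_i,g_i\rangle|\lesssim ns.$$

Choose the $v_i$ by Gram–Schmidt from the $g_i$. Then $\langle v_i,g_i\rangle=\|P_ig_i\|$, where $P_i$ is an orthogonal projection on $\mathbb R^B$ of corank less than $m$. The row $(\xi_{ij})_j$ is independent of $P_i$ and the vectors $\mathbf z_j^B$ jointly.

Consider a $b\times b$ block $A$ of the rows in $B$. For every projection $P$ of corank at most $m$, the column norms of $PA$ sum to at least

$$\|PA\|_*\ge\|A\|_*-\sqrt m\,\|A\|_F.$$

We have $\mathbb E\|A\|_F^2=b^2$ and $\mathbb E\operatorname{tr}(A^*A)^2\le2b^3+b^2m_4\le3b^3$. By Lemma B.3(b) and $m\le b/12$, the right side has mean at least $b^{3/2}/\sqrt{12}$. Using $\lfloor p/b\rfloor$ disjoint blocks, we get $\mathbb E\,p^{-1}\sum_j\|P_i\mathbf z_j^B\|\gtrsim\sqrt n$.

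Now apply Lemma B.2 conditionally to $P_ig_i$. For the first family, use $|t^3-3t|\ge|t|^3/2-3$, together with $|t^3-3t|\le2$ on $[-2,2]$. The second family is centered. The two resulting bounds are

$$s\gtrsim\sqrt n\,(\rho_6-C\sqrt p),\qquad s\gtrsim\sqrt{np}\,(\mathbb E|z|)^3.$$

If $\rho_6\ge2C\sqrt p$, use the first. Otherwise $m_3\le\rho_6/\sqrt p\le2C$, so $\mathbb E|z|\ge1/m_3\gtrsim1$, and we use the second. In both cases $s\gtrsim\sqrt n\,\rho_6\ge\sqrt{np}$. Combining this with (13) and (14) finishes the proof. ∎

### A.3 Proof of Theorems 3.2–3.4

**Reductions.** For noise and outliers, Gaussian rotation invariance lets us take $D_o=I$. For corruptions, let $Z$ be $X_o$ stacked above $E$, and let $V$ be $D_o^*W/\sqrt2$ stacked above $W/\sqrt2$. Then $V$ has orthonormal columns and $W^*Y_C=\sqrt2\,V^*Z$. Hence $S(Y_C)\le4\bar S(Z)$.

For even $k\le12$, we have $m_k\asymp\theta+\eta^k$ with noise and $m_k\asymp\theta+\sigma^k\beta$ with corruptions. The latter holds both for $Z$ and for $X_o+E$. Put $r=\ln p\le n$. The assumptions on $\theta$ and $\beta$ give

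$$r\,m_8\lesssim nm_2m_6,\qquad m_{12}\lesssim nm_6^2,\qquad m_4\lesssim nm_2^2.\tag{15}$$

**Upper bounds.** For noise and corruptions, the expectation bounds follow from (4) and (15). For the tails we use Lemma B.5. By Rosenthal's inequality its variance parameter satisfies $v\lesssim pn^2m_8$, so $\sqrt{rv}\lesssim n\sqrt{npm_2m_6}$. The envelope is at most $\|\mathbf z\|^4+\mathbb E\|\mathbf z\|^4$.

Suppose $\zeta\in\mathbb R^n$ has i.i.d. entries, each a $\mathrm{Ber}(\alpha)$ variable times an independent sign or standard Gaussian. Then $\mathbb Ee^{\|\zeta\|^2/4}\le e^{\alpha n}$. For $p'$ copies, a union bound gives

$$\big\|\max_{j\le p'}\|\zeta_j\|^2\big\|_{L^{2r}}\lesssim\alpha n+\ln p'+r.\tag{16}$$

Apply (16) to the signal and to the perturbation. The envelope term in Lemma B.5 is then at most $Crn^2m_2^2\le Cn^3m_2^2$. Thus $\|\Delta\|_{L^r}\lesssim\varepsilon_\diamond$, and Markov's inequality gives failure probability $3^{-r}<1/p$.

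For outliers, $S(Y_O)\le S(X_o)+S(G')$. Adding columns to $G'$ can only increase $\|S(G')\|_{L^r}$, so we may use $p'=\max(\tau p,n)$ columns. By (16), the envelope term is at most $Cn(n+\ln p')^2\lesssim n^3+n\sqrt{p'}$. Hence $\|S(G')\|_{L^r}\lesssim n^3+n\sqrt{np'}$, which gives $\|\Delta(Y_O)\|_{L^r}\lesssim\varepsilon_O$.

**Lower bounds.** When $D_o=I$, both $Y_N$ and $Y_C$ have i.i.d. entries. By (15), $\mathbb E(\sum_jz_{1j}^6)^2\lesssim p^2m_6^2$. Lemma B.3(b) then gives $\rho_6\gtrsim\sqrt{pm_6}$, and Theorem 2.1 yields $\mathbb E\Delta\gtrsim\varepsilon_\diamond$. For outliers, apply the same argument to each block, and use $\mathbb ES(Y_O)\ge\max(\mathbb ES(X_o),\mathbb ES(G'))$, which follows from Jensen's inequality.

In each case $\|\Delta\|_{L^2}\lesssim\varepsilon_\diamond$. The Paley–Zygmund inequality gives $\mathbb P(\Delta\ge c\varepsilon_\diamond)\ge c$. ∎

### A.4 Proof of Theorem 3.5

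For orthogonal $A$, the matrix $Q=A\circ A$ is doubly stochastic. Birkhoff's theorem gives

$$\|A\|_4^4=\langle Q,Q\rangle\le\max_{\Pi\text{ permutation}}\langle Q,\Pi\rangle\le\max_{P\in\mathrm{SP}(n)}\langle A,P\rangle.$$

Put $x(W)=\|W^*D_o\|_4^4/n$ and $y(W)=\|W\|_4^4/n$. It follows that $\operatorname{err}(W,D_o)\le2(1-x(W))$.

Let $d_i$ be the columns of $D_o$. The $2n$ matrices $d_id_i^*-I/n$ and $e_ie_i^*-I/n$ have a Gram matrix of norm at most $1+\mu-1/n$. Pairing them with $ww^*-I/n$, for a unit vector $w$, gives

$$\|D_o^*w\|_4^4+\|w\|_4^4-\frac2n\le\Big(1+\mu-\frac1n\Big)\Big(1-\frac1n\Big).$$

For mutually unbiased bases this inequality goes back to Larsen (1990). It implies $x+y\le1+\mu$, and in particular $y(D_o)\le\mu$.

Optimality of $\hat W$ and Proposition 3.1 give

$$\kappa x(\hat W)+\lambda y(\hat W)\ge\kappa+\lambda y(D_o)-2\Delta.$$

If $\lambda<0$, this yields $\kappa(1-x(\hat W))\le2\Delta+|\lambda|\mu$. If $0\le\lambda<\kappa$, substituting $y\le1+\mu-x$ yields $(\kappa-\lambda)(1-x(\hat W))\le2\Delta+\lambda\mu$. If $\lambda>\kappa$, exchange the roles of $D_o$ and $I$. ∎

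### A.5 Proof of Theorem 3.6

Take $D_o=I$, and write $F=F_{Y_\diamond}$ and $\varepsilon=\varepsilon_\diamond$.

**A Lipschitz bound.** Let $\Lambda$ be the Lipschitz constant of $F$ on $\mathsf O(n)$ for the Frobenius norm. We claim that

$$\mathbb E\Lambda\lesssim\sqrt n\,p\,\varepsilon.\tag{17}$$

It suffices to treat each i.i.d. block, scaled to variance one and with $p$ denoting its number of columns. Repeat Appendix A.1 with $R=n^2+4\sqrt{p(m_8+nm_6)}$ and $K=\infty$. The bounds (5) hold directly, and symmetrization applies to the Lipschitz seminorm.

The map $\mathcal T$ is $4$-Lipschitz. Indeed, telescoping $\mathcal T(W)-\mathcal T(W')$ gives four sums of orthogonal tensors, each sum having norm $\|W-W'\|_F$. So the terms in Steps 1 and 2 have expected Lipschitz constant at most $C\sqrt nR$.

The term in Step 3 changes by at most

$$2\sum_{a,i}\|N_a\|\big(|w_{ai}^2-w_{ai}'^2|+2w_{ai}'^2\|w_i-w_i'\|\big)\le8\Big(\sum_a\|N_a\|^2\Big)^{1/2}\|W-W'\|_F.$$

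Here we used Cauchy–Schwarz and $\|W'\circ W'\|=1$. By (8), its expected Lipschitz constant is at most $C\sqrt nR$. The same bound holds for the last term of (7), by (9), Lemma B.4 and $\sum_i\|w_i-w_i'\|\le\sqrt n\,\|W-W'\|_F$. Together with (15), this proves (17).

**A one-sided lower bound.** We claim that

$$\mathbb E\sup_WF(W)\gtrsim np\,\varepsilon.\tag{18}$$

By Jensen's inequality it again suffices to treat one block $Z$ of variance one. We must show $\mathbb E\sup F_Z\gtrsim n^3+n\sqrt{npm_6}$. Here $m_4\le3/\theta\le n/6$ for $n\ge n_0$, so (14) supplies the first term. Assume the second term is the larger one, so that $\mathbb ES(Z)\lesssim n\sqrt{npm_6}$.

Split the rows into two sets $A,B$ whose sizes differ by at most one, and put

$$\Gamma=Z_A^{\circ3}Z_B^*-Z_A(Z_B^{\circ3})^*.$$

The entries of $Z$ are Gaussian scale mixtures, so Cauchy–Schwarz gives $m_4^2\le\frac35m_6$. Therefore

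$$\mathbb E\|\Gamma\|_F^2=2|A||B|\,p\,(m_6-m_4^2)\gtrsim n^2pm_6.$$

Apply Lemma B.3(a) to the symmetric dilation of each of the two products in $\Gamma$. With (15), this gives $\mathbb E\operatorname{tr}(\Gamma^*\Gamma)^2\lesssim(pn^4+p^2n^3)m_6^2$. Lemma B.3(b) then yields $\mathbb E\|\Gamma\|_*\gtrsim n\sqrt{npm_6}$.

Using the polar factor of $\Gamma$ in the off-diagonal blocks, choose a skew matrix $\Omega$ with $\|\Omega\|\le1$ such that $\varphi(t)=F_Z(e^{t\Omega})$ has $\varphi'(0)=4\|\Gamma\|_*$. The function $\varphi$ is a trigonometric sum with frequencies in $[-4,4]$, bounded by $S(Z)$. Bernstein's inequality for functions of exponential type gives $|\varphi''|\le16S(Z)$. Since $\mathbb EF_Z(I)=0$,

$$\mathbb E\sup F_Z\ge4t\,\mathbb E\|\Gamma\|_*-8t^2\,\mathbb ES(Z).$$

A small absolute constant $t$ proves (18).

**Conclusion.** The variable $U=\sup F-F(I)$ lies in $[0,2S(Y_\diamond)]$. By (18), Appendix A.3 and the Paley–Zygmund inequality, $U\ge c_1np\varepsilon$ with probability at least $2c_1$. By (17) and Markov's inequality, this and $\Lambda\le C_1\sqrt n\,p\varepsilon$ hold together with probability at least $c_1$.

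The expected objective varies by at most $\kappa np$ over $\mathsf O(n)$. If $\varepsilon\ge2\kappa/c_1$, then on this event every maximizer satisfies

$$F(\hat W)-F(I)\ge U-\kappa np\ge c_1np\varepsilon/2.$$

Since $F(P)=F(I)$ for all $P\in\mathrm{SP}(n)$, it follows that $\|\hat W-P\|_F\ge c_1\sqrt n/(2C_1)$ for all such $P$. ∎

## B Auxiliary Lemmas and Inequalities

**Lemma B.1 (Truncated Moments)** *Let $\xi_1,\dots,\xi_p\ge0$ be i.i.d. with $\mathbb E(\sum_j\xi_j^2)^{1/2}\le r/4$. Then $p\,\mathbb E\xi_1^2\mathbf 1\{\xi_1\le r\}\le r^2$ and $p\,\mathbb E\xi_1\mathbf 1\{\xi_1>r\}\le r$.*

**Proof** This is a standard estimate of Hoffmann-Jørgensen type. Take $r=1$, $V=\sum_j\min(\xi_j^2,1)$ and $a=\mathbb EV$. Then $\mathbb EV^2\le a+a^2$. Lemma B.3(b) gives $1/4\ge\mathbb E\sqrt V\ge a/\sqrt{1+a}$, so $a\le1/2$. This proves the first claim. It also shows that, for each $j$, all the other variables are at most $1$ with probability at least $1/2$. Summing over the disjoint events that only $\xi_j$ exceeds $1$ gives $1/4\ge\frac p2\mathbb E\xi_1\mathbf 1\{\xi_1>1\}$. ∎

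**Lemma B.2 (Lower Bound for Weighted Sums)** *Let $\xi=(\xi_1,\dots,\xi_p)$ have i.i.d. integrable coordinates with $\mathbb P(|\xi_1|\le r)\ge3/4$. For fixed Euclidean vectors $v_0,\dots,v_p$,*

$$\mathbb E\Big\|\sum_{j=1}^p\xi_jv_j-v_0\Big\|\gtrsim\Big(\frac1p\sum_{j=1}^p\|v_j\|\Big)\big(\mathbb E\|\xi\|-r\sqrt p\big)_+.$$

*If instead $\mathbb E\xi_1=0$, the bound holds with $r=0$.*

**Proof** Let $\xi'$ be an independent copy. Symmetrization and the Khintchine–Kahane inequality bound the left side below by $c\,\mathbb E(\sum_j(\xi_j-\xi_j')^2\|v_j\|^2)^{1/2}$. This is a convex, permutation-invariant function of $(\|v_j\|)_j$, so replacing these norms by their average does not increase it. Finally apply Jensen's inequality in $\xi'$. Here $\mathbb E'|\xi_j-\xi_j'|$ is at least $\frac34(|\xi_j|-r)_+$ in the first case, and at least $|\xi_j|$ in the second. ∎

**Lemma B.3 (Schatten Norms)** *(a) If $X_1,\dots,X_p$ are i.i.d. symmetric matrices and $X_1$ has the law of $-X_1$, then*

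$$\mathbb E\operatorname{tr}\Big(\sum_jX_j\Big)^4\le p\,\mathbb E\|X_1\|_F^4+3p^2\|\mathbb EX_1^2\|_F^2.$$

*(b) Every nonzero random matrix or scalar $A$ with finite fourth moments satisfies*

$$\mathbb E\|A\|_*\ge(\mathbb E\|A\|_F^2)^{3/2}\big/(\mathbb E\operatorname{tr}(A^*A)^2)^{1/2}.$$

**Proof** In (a), only terms with paired indices survive, and $\operatorname{tr}(XYXY)\le\operatorname{tr}(X^2Y^2)$. Part (b) is Hölder's inequality for the singular values. ∎

**Lemma B.4 (Quartic Forms)** *Let $\Phi$ be a quartic form on $\mathbb R^n$, and let $\|\Phi\|$ be its largest absolute value on the unit sphere. Its symmetric four-linear form is bounded by $C\|\Phi\|$ on unit vectors, and $\Phi$ is $4C\|\Phi\|$-Lipschitz on the sphere. There is a set of at most $C_1^n$ unit vectors, independent of $\Phi$, on which $\max|\Phi|\ge\|\Phi\|/2$.*

**Proof** Use polarization, telescoping, and a $1/(8C)$-net, in that order. ∎

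**Lemma B.5 (Moment Form of Talagrand's Inequality)** *Let $\mathbf z_j$ be independent, and let $\mathcal F$ be a countable class with $\mathbb Ef(\mathbf z_j)=0$ for all $f,j$. Put $S=\sup_f|\sum_jf(\mathbf z_j)|$ and $v=\sup_f\sum_j\mathbb Ef(\mathbf z_j)^2$. For $r\ge1$,*

$$\|S\|_{L^r}\lesssim\mathbb ES+\sqrt{rv}+r\,\big\|\max_j\sup_f|f(\mathbf z_j)|\big\|_{L^r}.$$

**Proof** See Proposition 3.1 of Giné et al. (2000). In our applications, continuity reduces the supremum to a countable set. ∎
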